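# The Arbitrarily Varying Gaussian Relay Channel with Sender Frequency Division under Maximal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereg and Steinberg studied the arbitrarily varying Gaussian relay channel with sender frequency division under the average error criterion. We ask how much survives for deterministic codes under the maximal error criterion, where the jammer may know the message but not the noise at the relay. Without a relay, this is the sphere packing problem. Let $\Omega,\Omega_1,\Lambda>0$ be the powers of the sender, the relay and the jammer, and let $\sigma^2>0$ be the noise variance at the relay. For every fixed list size, we find the exact jamming power at which the capacity vanishes. For unique decoding and $\Omega_1\ge\Omega$, it is $\Omega+\Omega_1$. We locate the capacity to within $1.23$ bits for all parameters, and determine it in a region that includes $\sigma^2\ge\Omega\ge2\Lambda$, $\Omega_1\ge\frac34\Lambda$.

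For the primitive version of the channel, we determine the maximal error capacity for every positive link rate and noise variance. When $\Omega>\Lambda$, this capacity drops discontinuously if the noise is removed.

## I. Introduction

The Gaussian relay channel with sender frequency division (SFD) is one of the few relay channels whose capacity is known. The sender transmits $\mathbf X''$ to the relay in one band, and $\mathbf X'$ to the destination in another band, which it shares with the relay:
$$
\mathbf Y_1=\mathbf X''+\mathbf Z,\qquad \mathbf Y=\mathbf X'+\mathbf X_1+\mathbf S. \tag{1}
$$
Here $\mathbf Z$ is i.i.d. $\mathcal N(0,\sigma^2)$. El Gamal and Zahedi [6] found the capacity when $\mathbf S$ is also white Gaussian noise. In the arbitrarily varying relay channel (AVRC) of Pereg and Steinberg [11], a jammer chooses $\mathbf S$ subject to $\|\mathbf S\|^2\le n\Lambda$ (see also [12]). Building on Csiszár and Narayan [4], they gave bounds on the deterministic code capacity. Their probability of error is averaged over the messages, so their jammer does not know what is being sent.

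If every message must be decoded reliably, the problem changes. A stochastic encoder can bridge the two criteria [1], but a deterministic one cannot. A deterministic code for $\mathbf Y=\mathbf X+\mathbf S$ is then a packing of balls of radius $\sqrt{n\Lambda}$. Its rate can be positive only if $\Lambda<\Omega/2$, and it is then at most $\frac12\log\frac{\Omega}{2\Lambda}$ [2]. Sharper bounds exist [9], but to our knowledge the optimal rate remains undetermined. With lists of size $L$, the threshold for a positive rate is $\frac{L}{L+1}\Omega$ [3], compared with $L\Omega$ under average error [8]. With large lists, the capacity is $\frac12\log\frac\Omega\Lambda$ for $\Omega>\Lambda$ (see [15]).

In this work, we consider (1) with deterministic codes and maximal error. We know of no earlier treatment of this case. The jammer knows the sender's signal exactly, while the relay's signal depends on noise that the jammer does not see. The relay can spend its power coherently with the sender, or on a signal that the jammer cannot predict. We resolve this tradeoff and obtain the exact threshold for a positive rate. We also show that a relay of power $\frac34\Lambda$ makes the list decoding capacity achievable with unique decoding, for any noise variance $\sigma^2>0$. This yields the capacity in a range of parameters. We do not determine it everywhere, since the sphere packing problem returns as $\Omega_1\to0$.

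We then turn to the primitive Gaussian channel of [11], in which the relay has a noiseless link to the destination. Here we obtain the capacity for all positive parameters.

Several of our tools have precedents. Resolving a list by a short random hash is due to Guruswami [7] and Langberg [10], and Zhang et al. [15] apply it to the quadratically constrained jammer. In those works, the hash is computed by a party that knows the message, and it is protected by a reliable side channel or a shared key. Dey et al. [5] resolve a list using private noise at the encoder. Our relay has no shared key and may be unable to decode the message. Its hash comes from a deterministic identification code, using the fact that such codes have unbounded rate over Gaussian channels [14]. The converse for the threshold combines symmetrization [4], [8] with the geometric argument of [2], [3].

## II. Definitions

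### A. Notation

Logarithms are to base 2. We write $[t]_+=\max\{t,0\}$ and $\log^+t=\log\max\{t,1\}$, and $[1:t]$ is the set of positive integers not exceeding $t$. Balls are closed and Euclidean, and all maps are Borel measurable. Unless stated otherwise, $\Omega,\Omega_1,\Lambda$ and $\sigma^2$ are positive.

### B. Coding

The codes are those of [11]. A $(2^{nR},n)$ code has $\lceil 2^{nR}\rceil$ messages, an encoder $(\mathbf f',\mathbf f'')$, a strictly causal relay encoder $\mathbf f_1:\mathbb R^n\to\mathbb R^n$, and a decoder $g$. All of these maps are deterministic, and
$$
\|\mathbf f'(m)\|^2+\|\mathbf f''(m)\|^2\le n\Omega,\qquad \|\mathbf f_1(\mathbf y_1)\|^2\le n\Omega_1
$$
for all $m$ and $\mathbf y_1$. With list size $L$, the output $g(\mathbf y)$ is a set of at most $L$ messages.

*Definition 1.* The maximal probability of error is
$$
\max_m\ \sup_{\|\mathbf s\|^2\le n\Lambda}\ \Pr\Big(m\notin g\big(\mathbf f'(m)+\mathbf f_1(\mathbf f''(m)+\mathbf Z)+\mathbf s\big)\Big).
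$$
A rate $R$ is achievable if this quantity tends to zero along a sequence of $(2^{nR},n)$ codes, $n=1,2,\ldots$. The supremum of the achievable rates is $\mathbb C_{\max}^{(L)}$, and $\mathbb C_{\max}=\mathbb C_{\max}^{(1)}$.

The state constraint applies to the whole transmission. When a code is divided into slots, the jammer may put all of its energy in one slot.

## III. Main Results

We begin with the threshold. Define
$$
\Lambda_L=\begin{cases}\Omega+L\Omega_1 & \text{if }\Omega\le L^2\Omega_1,\\[2pt] \dfrac{L}{L+1}\big(\sqrt\Omega+\sqrt{\Omega_1}\big)^2 & \text{if }\Omega> L^2\Omega_1.\end{cases}
$$

**Theorem 1.** For every $L\ge1$ and $\sigma^2>0$, we have $\mathbb C^{(L)}_{\max}>0$ if and only if $\Lambda<\Lambda_L$.

The proof is in Appendix B. To interpret the formula, let
$$
\Psi(\beta)=\max_{0\le u\le\sqrt{\Omega_1}}\Big[\beta\big(\sqrt\Omega+u\big)^2+\Omega_1-u^2\Big],\qquad 0<\beta<1.
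$$
This function is continuous and strictly increasing. The unconstrained maximizer is $u=\frac{\beta}{1-\beta}\sqrt\Omega$, and hence
$$
\Lambda_L=L\,\Psi\Big(\frac1{L+1}\Big),\qquad \Psi(\beta)\le\Omega_1+\frac{\beta}{1-\beta}\,\Omega. \tag{2}
$$
The relay spends power $u^2$ coherently with the sender and makes the rest unpredictable. The jammer pays $\frac L{L+1}$ per unit of predictable received power, and $L$ per unit of unpredictable power. When $\Omega<L^2\Omega_1$, the best relay uses both kinds.

Next, we bound the capacity. Let
$$
\mathsf F=\max_{0\le\alpha,\rho\le1}\min\Big\{\tfrac12\log\Big(1+\tfrac{\Omega_1+\alpha\Omega+2\rho\sqrt{\alpha\Omega\Omega_1}}{\Lambda}\Big),\ \tfrac12\log\Big(1+\tfrac{(1-\alpha)\Omega}{\sigma^2}\Big)+\tfrac12\log\Big(1+\tfrac{(1-\rho^2)\alpha\Omega}{\Lambda}\Big)\Big\}.
$$
This is the capacity of (1) when $\mathbf S$ is i.i.d. $\mathcal N(0,\Lambda)$ [6], and it is the expression in [11, Theorem 1]. For $0<C_1\le\infty$, let
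$$
\mathsf G(C_1)=\max_{0\le\alpha\le1}\Big[\frac12\log^+\frac{\alpha\Omega}{\Lambda}+\min\Big\{C_1,\ \frac12\log\Big(1+\frac{(1-\alpha)\Omega}{\sigma^2}\Big)\Big\}\Big].
$$

**Theorem 2.** For all positive $\Omega,\Omega_1,\Lambda,\sigma^2$,
$$
\mathsf F-\tfrac12\log(2e)\ \le\ \mathbb C_{\max}\ \le\ \min\{\mathsf F,\mathsf G(\infty)\}.
$$
Furthermore, $\mathbb C_{\max}\to\mathsf G(\infty)$ as $\Omega_1\to\infty$.

The proof is in Appendix C. The lower bound holds a fortiori under average error. The lower bound of [11, Theorem 3] gives no positive rate when $\Omega\le\Lambda$, whereas $\mathsf F$ can be arbitrarily large in that range.

Our exact results rest on the following lemma. It is a form of the Gaussian identification theorem of [14] in which only the signs of the outputs are kept.

**Lemma 3.** Fix $R,\delta,\sigma>0$. For all large $n$, there exist a length $\nu\le\delta n$, words $\mathbf h(m)\in[-\sigma,\sigma]^\nu$ and sets $\mathcal T(m)\subseteq\{\pm1\}^\nu$, for $m\in[1:\lceil2^{nR}\rceil]$, with the following property. For all $m'\ne m$, the tag $\mathbf T=\operatorname{sgn}(\mathbf h(m)+Z^\nu)$ satisfies
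$$
\Pr(\mathbf T\notin\mathcal T(m))\le\lambda_n,\qquad \Pr(\mathbf T\in\mathcal T(m'))\le\lambda_n,
$$
where $\lambda_n\to0$ does not depend on $m,m'$.

The proof is in Appendix D. The relay thus obtains a random hash of the entire message at a negligible cost in time and energy.

**Theorem 4.** Let $\sigma^2>0$ and $N=[\Lambda-\Omega_1]_+$.

1) If $\Omega>\Lambda$ and $\Omega>2N$, then
$$
\mathbb C_{\max}\ge\frac12\log\frac{\Omega}{\max\{\Lambda,\ 4N(1-N/\Omega)\}}.
$$

2) If $N>0$, then
$$
\mathbb C_{\max}\le\frac12\log^+\frac{\Omega+N}{2N}.
$$

**Corollary 5.** If $\sigma^2\ge\Omega$, $\ \frac1\Lambda\ge\frac1\Omega+\frac1{\sigma^2}$ and $\Omega_1\ge\frac34\Lambda$, then
$$
\mathbb C_{\max}=\frac12\log\frac\Omega\Lambda.
$$

Both are proved in Appendix E. A relay power of order $\Lambda$ is necessary at high signal to noise ratio. Indeed, for $\Omega>\Lambda$, part 2 shows that the rate $\frac12\log\frac\Omega\Lambda$ requires $\Omega_1\ge\frac{\Omega-\Lambda}{2\Omega-\Lambda}\Lambda$.

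*Example 1.* Let $\Omega\ge2\Lambda$, $\sigma^2\ge\Omega+\Lambda$ and $\Omega_1\ge\frac34\Lambda$. By water filling, $\mathsf F=\frac12\log(1+\frac\Omega\Lambda)$. Direct transmission achieves this under average error [4], so the relay is useless under that criterion. Under maximal error, the same relay raises the capacity from at most $\frac12\log\frac{\Omega}{2\Lambda}$ to exactly $\frac12\log\frac\Omega\Lambda$.

A formula for all parameters would have to contain the packing exponent $\mathsf P(\Omega,\Lambda)$, that is, the capacity without a relay. For $\Omega_1<\Lambda$,
$$
\mathsf P(\Omega,\Lambda)\le\mathbb C_{\max}\le\mathsf P\big(\Omega,(\sqrt\Lambda-\sqrt{\Omega_1})^2\big).
$$
To see the upper bound, suppose that two words $\mathbf f'(m),\mathbf f'(m')$ are within $2\sqrt n(\sqrt\Lambda-\sqrt{\Omega_1})$ of each other. The jammer can move either word to their midpoint and add a simulated relay signal for the other message. The two output distributions are then identical.

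## IV. Primitive Relay Channels

The primitive Gaussian AVRC with SFD [11] is given by
$$
\mathbf Y_1=\mathbf X''+\mathbf Z,\qquad \mathbf Y=\mathbf X'+\mathbf S,
$$
with the same constraints on the sender and the jammer. The relay computes an index $f_1(\mathbf Y_1)\in[1:2^{nC_1}]$, and the decoder estimates the message from $(\mathbf Y,f_1(\mathbf Y_1))$. All maps are again deterministic. We denote the maximal error capacity, with unique decoding, by $\mathbb C^{\rm prim}_{\max}$.

## V. Main Results – Primitive AVRC

**Theorem 6.** Let $C_1>0$.

1) If $\sigma^2>0$, then $\mathbb C^{\rm prim}_{\max}=\mathsf G(C_1)$.

2) If $\sigma^2=0$, then $\mathbb C^{\rm prim}_{\max}\le C_1+\frac12\log^+\frac{\Omega}{2\Lambda}$.

The proof is in Appendix F. The average error formula in [11] has $\frac12\log(1+\frac{\alpha\Omega}\Lambda)$ as its first term. (Its second term is printed with $\Lambda$ where $\sigma^2$ is meant.) For $\sigma^2>0$, the entire cost of maximal error is therefore the replacement of $1+\frac{\alpha\Omega}{\Lambda}$ by $\max\{1,\frac{\alpha\Omega}\Lambda\}$.

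As $\sigma^2\downarrow0$, we have $\mathsf G(C_1)\to C_1+\frac12\log^+\frac\Omega\Lambda$. Hence, for $\Omega>\Lambda$, a slightly noisy channel to the relay is strictly better than a noiseless one. For $\Omega\ge2\Lambda$, the jump at $\sigma^2=0$ is at least half a bit.

## Appendix A: Geometric Lemmas

The lemmas in this appendix are standard in substance, and we prove the forms that we need. We use three classical facts.

- *Covering* (Rogers [13]). There is an absolute constant $c$ such that, for $n\ge9$ and $t>1$, a ball of radius $t$ in $\mathbb R^n$ can be covered by at most $cn^{5/2}t^n$ unit balls.
- *Jung's theorem.* A set of diameter $D$ in $\mathbb R^L$ lies in a ball of squared radius $\frac{L}{2(L+1)}D^2$.
- *Caps.* If $\mathbf U$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and $\mathbf v$ is a unit vector, then
$$
\Pr(|\langle\mathbf U,\mathbf v\rangle|\ge\cos\theta)\le(\sin\theta)^{d-1},\qquad 0<\theta<\pi/2. \tag{3}
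$$
This follows by substituting $1-x^2=(1-z^2)\sin^2\theta$ in $\int_{\cos\theta}^1(1-x^2)^{(d-3)/2}dx$ and using $z\le x$.

**Lemma 7** (cf. [3]). Fix $R,\delta>0$ and $L\ge1$. For large $n$, every family of at least $2^{nR}$ points in a ball of radius $r$ in $\mathbb R^n$ has $L+1$ members in a ball of squared radius $(\frac L{L+1}2^{-2R}+\delta)r^2$. The points need not be distinct.

*Proof.* Choose $0<R'<R$ and $J\ge2$ with $\frac J{J-1}2^{-2R'}\le2^{-2R}+\delta$, and let $r'=2^{-R'}r$. By covering, some ball of radius $r'$ contains a number of members that tends to infinity with $n$. Any $J$ of these satisfy $\sum_{i\ne j}\|\mathbf c_i-\mathbf c_j\|^2\le2J^2r'^2$. Hence two of the $J$ are at squared distance at most $\frac{2J}{J-1}r'^2$. By Ramsey's theorem, some $L+1$ members are pairwise this close. Apply Jung's theorem in their affine hull. ∎

**Lemma 8.** Fix $0<\eta<1$. For large $d$, there are $\lceil2^{\eta^2d/2}\rceil$ orthonormal bases $\{\mathbf b(t,k)\}_{k=1}^d$ of $\mathbb R^d$, indexed by $t$, such that
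$$
|\langle\mathbf b(t,k),\mathbf b(t',k')\rangle|\le\eta\quad\text{for all }t\ne t'\text{ and all }k,k'. \tag{4}
$$
If $K$ is uniform on $[1:d]$ and $\|\mathbf s\|^2\le\Lambda$, then for every $t$,
$$
\Pr\big(|\langle\mathbf b(t,K),\mathbf s\rangle|>\eta\sqrt\Lambda\big)\le1/(\eta^2d). \tag{5}
$$

*Proof.* Choose the bases one at a time. By (3), a uniformly rotated basis violates (4) against $j$ earlier bases with probability at most $jd^2(1-\eta^2)^{(d-1)/2}$. This is below 1 for $j\le2^{\eta^2d/2}$ and large $d$. Since $\mathbb E\langle\mathbf b(t,K),\mathbf s\rangle^2=\|\mathbf s\|^2/d$, Markov's inequality gives (5). ∎

**Lemma 9** (cf. [2], [15]). Fix $0<\theta<\pi/2$ and $0<R<-\log\sin\theta$. There is a constant $L_0$ such that, for large $d$, there exist $\lceil2^{dR}\rceil$ unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta$, of which at most $L_0$ lie in any ball of radius $\sin\theta$.

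*Proof.* Choose $\theta'\in(\theta,\pi/2)$ with $R<-\log\sin\theta'$. Put $\zeta=\sin\theta'-\sin\theta$, $p=(\sin\theta')^{d-1}$ and $\mathsf M=\lceil2^{dR}\rceil$, so that $\mathsf Mp$ is exponentially small. Draw $2\mathsf M$ independent uniform unit vectors.

If $\|\mathbf x\|=1$ and $\|\mathbf x-\mathbf y\|\le\sin\theta'$, then $\mathbf y\ne\mathbf 0$ and
$$
\langle\mathbf x,\mathbf y\rangle\ge\tfrac12(\|\mathbf y\|^2+\cos^2\theta')\ge\|\mathbf y\|\cos\theta'.
$$
By (3), a fixed ball of radius $\sin\theta'$ thus contains each drawn vector with probability at most $p$.

Take a $\zeta$-net of the ball of radius 2 about the origin, with at most $(1+4/\zeta)^d$ points. The probability that more than $L_0$ vectors lie within $\sin\theta'$ of some net point is at most $(1+4/\zeta)^d(2\mathsf Mp)^{L_0+1}$, which tends to zero for a large constant $L_0$. Every ball of radius $\sin\theta$ that meets the sphere lies within $\sin\theta'$ of a net point. Finally, the expected number of vectors within angle $\theta$ of another is at most $4\mathsf M^2p=o(\mathsf M)$. Delete them. ∎

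## Appendix B: Proof of Theorem 1

In this appendix and in Appendix E, signals in the destination band are divided by $\sqrt n$. In particular, $\|\mathbf s\|^2\le\Lambda$.

### A. Achievability Proof

Let $\Lambda<\Lambda_L$. By (2), there exist $u\in[0,\sqrt{\Omega_1}]$ and $\delta\in(0,\Omega)$ such that $LQ>\Lambda$, where
$$
P=(\sqrt{\Omega-\delta}+u)^2,\qquad V=\Omega_1-u^2,\qquad Q=\frac P{L+1}+V.
$$
Hence we can fix $\eta\in(0,1)$ so small that
$$
(1-\eta)LQ>\sqrt{\Lambda LQ(1+3L\eta)}+L\eta\sqrt{V\Lambda}. \tag{6}
$$
Fix a rate $0<R<\frac16\min\{\eta^2,\log(1+\delta/\sigma^2)\}$.

*Codebook Construction:* We use one initial symbol and three slots of length $d=\lfloor(n-1)/3\rfloor$. Assign to each message $m$ its own basis $\{\mathbf b(m,k)\}_k$ from Lemma 8, and let $\mathbf a(m)=\mathbf b(m,1)$.

*Encoding:* The sender is silent in the initial symbol. In the first slot, it sends $m$ to the relay using a Gaussian channel code of power $\delta$ with vanishing maximal error. In the second slot, it sends $\sqrt{\Omega-\delta}\,\mathbf a(m)$ to the destination.

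*Relay Encoding:* The relay quantizes $Y_{1,1}=Z_1$ into $d$ equiprobable cells, obtaining a uniform $K\in[1:d]$. After the first slot, it forms an estimate $\bar m$. It sends $u\,\mathbf a(\bar m)$ in the second slot and $\sqrt V\,\mathbf b(\bar m,K)$ in the third. Both input constraints always hold.

*Decoding:* Let $\mathbf y$ be the output in the last two slots, and define
$$
\mathbf w(m,k)=\Big(\frac{\sqrt P}{L+1}\,\mathbf a(m),\ \sqrt V\,\mathbf b(m,k)\Big).
$$
The decoder outputs $L$ messages with the largest scores $\max_k\langle\mathbf y,\mathbf w(m,k)\rangle$. Note that the part known to the jammer is discounted by a factor of $L+1$.

*Analysis of Probability of Error:* Fix the message $m_0$ and the state $\mathbf s=(\mathbf s_2,\mathbf s_3)$ in the last two slots, and set $k_0=K$. By (5), with probability tending to 1 uniformly in $m_0$ and $\mathbf s$, we have $\bar m=m_0$ and $|\langle\mathbf b(m_0,k_0),\mathbf s_3\rangle|\le\eta\sqrt\Lambda$.

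Suppose that both hold and $m_0$ is not listed. Then there are $L$ other distinct messages $m_j$, and indices $k_j$, such that $\langle\mathbf y,\mathbf w(m_j,k_j)-\mathbf w(m_0,k_0)\rangle\ge0$. Write $\mathbf a_j=\mathbf a(m_j)$ and $\mathbf b_j=\mathbf b(m_j,k_j)$. The signal $\mathbf y-\mathbf s=(\sqrt P\mathbf a_0,\sqrt V\mathbf b_0)$ has inner product $Q$ with $\mathbf w(m_0,k_0)$, and at most $\eta Q$ with each competitor. Summing over $j$ gives
$$
(1-\eta)LQ\le\langle\mathbf s,\mathbf v\rangle+L\eta\sqrt{V\Lambda},\qquad 
\mathbf v=\Big(\frac{\sqrt P}{L+1}\sum_{j=1}^L(\mathbf a_j-\mathbf a_0),\ \sqrt V\sum_{j=1}^L\mathbf b_j\Big).
$$
By (4), $\|\sum_j(\mathbf a_j-\mathbf a_0)\|^2\le L(L+1)(1+3\eta)$ and $\|\sum_j\mathbf b_j\|^2\le L(1+L\eta)$. Thus $\|\mathbf v\|^2\le LQ(1+3L\eta)$, and the Cauchy–Schwarz inequality contradicts (6). ∎

### B. Converse Proof

We show that every rate $R>0$ achievable with list size $L$ satisfies
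$$
\Lambda\le L\,\Psi\Big(\frac{2^{-2R}}{L+1}\Big). \tag{7}
$$
As $\Psi$ is strictly increasing, this implies $\Lambda<\Lambda_L$.

The attack needs $L+1$ dependent random state sequences to meet the constraint simultaneously. For an arbitrary relay, their energies need not concentrate. We first restore concentration by an energy increment argument.

**Lemma 10.** For every $\delta\in(0,1)$ there is $\kappa>0$, independent of $n$, with the following property. For every random vector $\mathbf X$ in the unit ball of $\mathbb R^n$, there is a set $\mathcal A$ with $\Pr(\mathbf X\in\mathcal A)\ge\kappa$ and $\operatorname{Var}(\langle\mathbf X,\mathbf v\rangle\mid\mathbf X\in\mathcal A)\le\delta^2$ for all unit vectors $\mathbf v$.

*Proof.* Let $\mathsf V=\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2\le1$, and suppose that the variance along some unit vector $\mathbf v$ exceeds $\delta^2$. Partition $[-1,1]$ into $J=\lceil2/\delta\rceil$ intervals of length at most $\delta$. Let $p_i$ be the probability that $\langle\mathbf X,\mathbf v\rangle$ lies in the $i$th interval, and let $\mathsf V_i$ be the total variance of $\mathbf X$ given this event.

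Conditioning lowers the variance along $\mathbf v$ to at most $\delta^2/4$. On average, it does not raise the variance orthogonal to $\mathbf v$. Hence $\sum_ip_i\mathsf V_i\le\mathsf V-\frac34\delta^2$.

The intervals with $p_i<\delta^2/(4J)$ have total probability at most $\delta^2/4$. If all the others had $\mathsf V_i>\mathsf V-\delta^2/2$, we would get
$$
\sum_ip_i\mathsf V_i>(1-\delta^2/4)(\mathsf V-\delta^2/2)\ge\mathsf V-\tfrac34\delta^2.
$$
So conditioning on some event of probability at least $\delta^2/(4J)$ lowers the total variance by at least $\delta^2/2$. This step can be repeated at most $2/\delta^2$ times. Take $\kappa=(\delta^2/(4J))^{2/\delta^2}$. ∎

Suppose that (7) fails. Fix a small $\delta\in(0,\min\{1,R\})$, and consider a $(2^{nR},n)$ code with large $n$ and maximal error $\varepsilon$.

For each message $m$, apply Lemma 10 to the relay's output divided by $\sqrt{\Omega_1}$. Let $\widetilde{\mathbf X}_m$ have the law of the relay's output conditioned on the resulting event. Define
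$$
\boldsymbol\mu_m=\mathbb E\widetilde{\mathbf X}_m,\qquad \mathbf W_m=\widetilde{\mathbf X}_m-\boldsymbol\mu_m,\qquad \mathbf c_m=\mathbf f'(m)+\boldsymbol\mu_m.
$$
The relay's output does not depend on the state. Thus, for all $\mathbf v$ and all $\|\mathbf s\|^2\le\Lambda$,
$$
\mathbb E\langle\mathbf W_m,\mathbf v\rangle^2\le\delta^2\Omega_1\|\mathbf v\|^2,\qquad \Pr\big(m\notin g(\mathbf c_m+\mathbf W_m+\mathbf s)\big)\le\varepsilon/\kappa. \tag{8}
$$

By the pigeonhole principle, there is $u\in[0,\sqrt{\Omega_1}]$ such that at least $2^{n(R-\delta)}$ messages have $u\le\|\boldsymbol\mu_m\|\le u+\delta$. For these messages, $\|\mathbf c_m\|\le\sqrt\Omega+u+\delta$. By Lemma 7, there are $L+1$ of them, relabeled $0,\ldots,L$, and a point $\mathbf a$ with
$$
\|\mathbf a-\mathbf c_j\|^2\le\Big(\frac L{L+1}2^{-2(R-\delta)}+\delta\Big)(\sqrt\Omega+u+\delta)^2,\qquad 0\le j\le L. \tag{9}
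$$

Take $\mathbf W_0,\ldots,\mathbf W_L$ independent, and set
$$
\mathbf Y=\mathbf a+\sum_{i=0}^L\mathbf W_i,\qquad \mathbf S_j=\mathbf a-\mathbf c_j+\sum_{i\ne j}\mathbf W_i.
$$
For every $j$, we have $\mathbf Y=\mathbf c_j+\mathbf W_j+\mathbf S_j$, where $\mathbf S_j$ is independent of $\mathbf W_j$. Expanding the square,
$$
\|\mathbf S_j\|^2=\|\mathbf a-\mathbf c_j\|^2+\sum_{i\ne j}\big(\|\widetilde{\mathbf X}_i\|^2-\|\boldsymbol\mu_i\|^2\big)+\xi_j,
$$
where
$$
\xi_j=\sum_{i\ne j}\Big\langle\mathbf W_i,\ 2(\mathbf a-\mathbf c_j-\boldsymbol\mu_i)+\sum_{i'\ne i,j}\mathbf W_{i'}\Big\rangle.
$$
In each term of $\xi_j$, the second vector is independent of $\mathbf W_i$, and its norm is bounded in terms of $L,\Omega,\Omega_1$ alone. By (8), $\mathbb E|\xi_j|\le A\delta$ for a constant $A=A(L,\Omega,\Omega_1)$.

By Markov's inequality, with probability at least $1/2$ we have $|\xi_j|\le2(L+1)A\delta$ for all $j$. On this event, (9) gives
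$$
\|\mathbf S_j\|^2\le\frac L{L+1}2^{-2R}(\sqrt\Omega+u)^2+L(\Omega_1-u^2)+O(\delta)\le L\,\Psi\Big(\frac{2^{-2R}}{L+1}\Big)+O(\delta).
$$
The $O(\delta)$ term is uniform in $n$ and $u$. For small $\delta$, all $L+1$ state sequences therefore satisfy $\|\mathbf S_j\|^2\le\Lambda$ on this event.

The list $g(\mathbf Y)$ always omits one of the $L+1$ messages. Conditioning on $\mathbf S_j$ and using (8), we obtain
$$
\frac12\le\sum_{j=0}^L\Pr\big(j\notin g(\mathbf Y),\ \|\mathbf S_j\|^2\le\Lambda\big)\le\frac{(L+1)\varepsilon}{\kappa}.
$$
Hence $\varepsilon$ is bounded away from zero, and $R$ is not achievable. ∎

## Appendix C: Proof of Theorem 2

### A. Lower Bound

We use partial decode-forward coding with expurgation. The relay's signal depends on everything it has decoded so far, which protects against a jammer that concentrates its energy in a few blocks.

Fix $\alpha,\rho\in[0,1]$, $\delta\in(0,1)$ and $B\ge2$, and let $d=\lfloor n/B\rfloor$. Set $R_0=\frac{1-\delta}2\log(1+\frac{(1-\alpha)\Omega}{\sigma^2})$ and
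$$
P_1=(1-\delta)\big(\Omega_1+\alpha\Omega+2\rho\sqrt{\alpha\Omega\Omega_1}\big),\qquad P_2=(1-\delta)(1-\rho^2)\alpha\Omega.
$$
Let $I_i=\frac12\log(1+P_i/\Lambda)$ for $i=1,2$.

*Codebook Construction:* Start with $2\lceil2^{nR}\rceil$ messages. Give each message independent uniform labels $\ell_1,\ldots,\ell_{B-1}\in[1:\lceil2^{dR_0}\rceil]$. For $b\in[1:B]$, draw independent standard Gaussian vectors $\mathbf u_b(\ell_1,\ldots,\ell_{b-1})$ and $\mathbf v_b(m)$ in $\mathbb R^d$.

*Encoding:* In block $b$, the sender transmits $\sqrt{(1-\delta)\alpha\Omega}\,(\rho\mathbf u_b+\sqrt{1-\rho^2}\,\mathbf v_b)$ to the destination. If $b<B$, it also sends $\ell_b$ to the relay, using a Gaussian channel code of power $(1-\alpha)\Omega$ with vanishing maximal error.

*Relay Encoding:* In block $b$, the relay sends $\sqrt{(1-\delta)\Omega_1}\,\mathbf u_b$, evaluated at its estimates of the earlier labels. If this vector has energy above $d\Omega_1$, it sends zero instead.

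*Analysis of Probability of Error:* Let $\mathbf c(m)$ be the sum of the two signals over all blocks, with correct labels and no truncation. For $m\ne m'$, let $j$ be the first index at which their labels differ, or $j=B$ if there is none. A given value of $j$ has probability at most $2^{-d(j-1)R_0}$.

Given the labels, $\mathbf D=\mathbf c(m)-\mathbf c(m')$ has independent centered Gaussian coordinates. Their variance is $2P_2$ in the first $j$ blocks and $2P_1$ afterwards. A coordinate $D$ of variance $2P_i$ satisfies
$$
\mathbb Ee^{-D^2/(8\Lambda)}=\big(1+P_i/(2\Lambda)\big)^{-1/2}\le\sqrt2\cdot2^{-I_i}.
$$
Therefore,
$$
\begin{aligned}
\Pr(\|\mathbf D\|^2\le4n\Lambda)&\le e^{n/2}\,\mathbb Ee^{-\|\mathbf D\|^2/(8\Lambda)}\\
&\le(2e)^{n/2}\sum_{j=1}^B2^{-d[(j-1)R_0+jI_2+(B-j)I_1]}\\
&\le B(2e)^{n/2}\,2^{-d(B-1)\min\{I_1,R_0+I_2\}}.
\end{aligned}
$$

Let $R<\frac{B-1}B\min\{I_1,R_0+I_2\}-\frac12\log(2e)$. Delete $m$ if another $\mathbf c(m')$ is within $2\sqrt{n\Lambda}$ of $\mathbf c(m)$. Also delete $m$ if, in some block, its direct signal has energy above $d\alpha\Omega$ or its untruncated relay signal has energy above $d\Omega_1$. By the bound above and the law of large numbers, each message is deleted with vanishing probability. Some codebook thus retains half of the messages.

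For that codebook, minimum distance decoding succeeds against every admissible state whenever the relay's estimates are correct. Let $\delta\to0$ and $B\to\infty$, and maximize over $\alpha,\rho$. ∎

### B. Upper Bound

A reliable code remains reliable when $\mathbf S$ is i.i.d. $\mathcal N(0,\Lambda-\delta)$. Applying [6] and letting $\delta\to0$ gives $\mathbb C_{\max}\le\mathsf F$, as in [11].

We prove the bound $\mathsf G(C_1)$ for both models together, taking $C_1=\infty$ for the channel (1). Consider a $(2^{nR},n)$ code with maximal error $\varepsilon$. For some $\alpha\in\{0,\frac1n,\ldots,1\}$, at least $2^{nR}/(n+1)$ messages satisfy
$$
(n\alpha-1)\Omega<\|\mathbf f'(m)\|^2\le n\alpha\Omega.
$$
These messages have $\|\mathbf f''(m)\|^2\le n(1-\alpha+\frac1n)\Omega$. By covering, there are a point $\mathbf a$ and a subset $\mathcal M$ of these messages such that $\|\mathbf a-\mathbf f'(m)\|^2\le n\Lambda$ on $\mathcal M$, and
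$$
\log|\mathcal M|\ge nR-\frac n2\log^+\frac{\alpha\Omega}\Lambda-O(\log n).
$$

Let $M$ be uniform on $\mathcal M$, and let the jammer send $\mathbf a-\mathbf f'(M)$. The decoder's observation is then a function of the relay's output alone. By Fano's inequality and data processing,
$$
(1-\varepsilon)\log|\mathcal M|-1\le n\min\Big\{C_1,\ \frac12\log\Big(1+\frac{(1-\alpha+1/n)\Omega}{\sigma^2}\Big)\Big\}.
$$
Combining the last two displays and letting $n\to\infty$ and $\varepsilon\to0$ yields $R\le\mathsf G(C_1)$. ∎

### C. The Limit $\Omega_1\to\infty$

Take $C_1=\frac12\log(1+\Omega/\sigma^2)$, so that $\mathsf G(C_1)=\mathsf G(\infty)$. Fix $\gamma\in(0,1)$ and let $d=\lfloor\gamma n\rfloor$. In the first $n-d$ symbols, the relay is silent, and we use the primitive code of Appendix F-A with state constraint $\Lambda/(1-\gamma)$.

In the last $d$ symbols, the relay sends its index using points of norm at most $\sqrt{n\Omega_1}$ whose pairwise distances exceed $2\sqrt{n\Lambda}$. The index is thus received without error. By comparing volumes, a maximal such set has at least $(\Omega_1/(4\Lambda))^{d/2}$ points. This exceeds $2^{nC_1}$ for large $n$, once $\Omega_1$ is large enough in terms of $\gamma$. Letting $\Omega_1\to\infty$ and then $\gamma\to0$ gives rates approaching $\mathsf G(\infty)$. ∎

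## Appendix D: Proof of Lemma 3

Let $\ell=\lfloor\delta n/2\rfloor$ and $\nu=2\ell$. Fix an integer $q$ with $\frac\delta2\log(\sqrt q/2)>R$. A Hamming ball of radius $\ell/2$ in $[1:q]^\ell$ has at most $2^\ell q^{\ell/2}$ elements. A greedy choice therefore gives at least $(\sqrt q/2)^\ell\ge2^{nR}$ words with pairwise Hamming distances above $\ell/2$.

Replace each symbol $j$ by the pair $\frac12(\cos\frac{2\pi j}q,\sin\frac{2\pi j}q)$. Distinct pairs are at distance at least $\sin(\pi/q)\ge2/q$. We obtain vectors $\mathbf e(m)\in[-\frac12,\frac12]^\nu$ with
$$
\|\mathbf e(m)\|^2=\frac\ell4,\qquad \langle\mathbf e(m),\mathbf e(m')\rangle\le\frac\ell4-\frac\ell{q^2}\quad(m\ne m').
$$
With $\Phi$ denoting the standard normal cdf, define
$$
h_i(m)=\sigma\,\Phi^{-1}\Big(\frac{1+e_i(m)}2\Big),\qquad \mathcal T(m)=\Big\{\mathbf t:\langle\mathbf t,\mathbf e(m)\rangle\ge\frac\ell4-\frac\ell{2q^2}\Big\}.
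$$
Then $|h_i(m)|\le\sigma\Phi^{-1}(3/4)<\sigma$. When $\mathbf h(m)$ is sent, the signs $T_i$ are independent and $\mathbb E\mathbf T=\mathbf e(m)$. For every $m'$, including $m$ itself, the variance of $\langle\mathbf T,\mathbf e(m')\rangle$ is at most $\ell/4$. Chebyshev's inequality gives both claims with $\lambda_n=q^4/\ell$. ∎

## Appendix E: Proof of Theorem 4 and Corollary 5

### A. Lower Bound

We show that every $0<R<-\log\sin\theta$ is achievable, provided that $\theta\in(0,\pi/2)$ satisfies
$$
\Omega\sin^2\theta>\Lambda,\qquad \Omega\sin^2(\theta/2)+\Omega_1>\Lambda.
$$
For $N<\Omega/2$, the second condition is equivalent to $\Omega\sin^2\theta>4N(1-N/\Omega)$, so part 1 will follow.

Choose the following constants, in this order:

- $P<\Omega$ with $P\sin^2\theta\ge\Lambda$ and $Q_0:=P\sin^2(\theta/2)+\Omega_1>\Lambda$;
- $\gamma\in(0,\frac12)$ with $R/(1-\gamma)<-\log\sin\theta$;
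- $\eta\in(0,1)$ with $Q_0-\sqrt{\Lambda Q_0}>\eta(\Omega_1+\sqrt{\Omega_1\Lambda})$;
- $\delta>0$ with $\delta<\gamma\eta^2/2$ and $\delta\sigma^2\le\Omega-P$.

*Codebook Construction:* There are two slots, of lengths $n-d$ and $d=\lfloor\gamma n\rfloor$. Apply Lemma 9 in dimension $n-d$ at rate $R/(1-\gamma)$, and multiply by $\sqrt P$ to obtain words $\mathbf c(m)$. Take $\mathbf h(m)$ and $\mathcal T(m)$ from Lemma 3. Since $\nu\le\eta^2d/2$ for large $n$, Lemma 8 provides a separate basis $\{\mathbf b(\mathbf t,k)\}_k$ of $\mathbb R^d$ for every $\mathbf t\in\{\pm1\}^\nu$.

*Encoding:* In the first slot, the sender transmits $\mathbf c(m)$ to the destination and $(0,\mathbf h(m),0,\ldots,0)$ to the relay. Its total energy, before normalization, is at most $nP+n\delta\sigma^2\le n\Omega$.

*Relay Encoding:* The relay is silent in the first slot. It obtains a uniform $K\in[1:d]$ from its first observation, and the tag $\mathbf T$ from the next $\nu$ observations. These are independent. In the second slot, it sends $\sqrt{\Omega_1}\,\mathbf b(\mathbf T,K)$.

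*Decoding:* Let $\mathbf y_a,\mathbf y_b$ be the outputs in the two slots, and let $\mathcal L=\{m:\|\mathbf y_a-\mathbf c(m)\|^2\le\Lambda\}$. A triple $(m,\mathbf t,k)$ is a candidate if $m\in\mathcal L$ and $\mathbf t\in\mathcal T(m)$. The decoder outputs the message of a candidate that maximizes
$$
\tfrac12\langle\mathbf y_a,\mathbf c(m)\rangle+\sqrt{\Omega_1}\,\langle\mathbf y_b,\mathbf b(\mathbf t,k)\rangle.
$$
If there is no candidate, it declares an error.

*Analysis of Probability of Error:* Fix $m$ and $\mathbf s=(\mathbf s_a,\mathbf s_b)$. The list $\mathcal L$ is then deterministic, contains $m$, and has at most $L_0$ elements. Write $\mathbf b=\mathbf b(\mathbf T,K)$. By Lemma 3 and (5), outside an event of probability at most $L_0\lambda_n+1/(\eta^2d)$, we have
$$
\mathbf T\in\mathcal T(m),\qquad \mathbf T\notin\mathcal T(m')\ \text{ for all }m'\in\mathcal L\setminus\{m\},\qquad |\langle\mathbf b,\mathbf s_b\rangle|\le\eta\sqrt\Lambda.
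$$
In this case $(m,\mathbf T,K)$ is a candidate, and every candidate $(m',\mathbf t',k')$ with $m'\ne m$ has $\mathbf t'\ne\mathbf T$. For such a candidate, put
$$
\mathbf b'=\mathbf b(\mathbf t',k'),\qquad \boldsymbol\Delta=\tfrac12(\mathbf c(m')-\mathbf c(m)),\qquad Q=\|\boldsymbol\Delta\|^2+\Omega_1.
$$
The angle condition gives $Q\ge Q_0$, and the equal norms give $\langle\mathbf c(m),\boldsymbol\Delta\rangle=-\|\boldsymbol\Delta\|^2$. By (4), the score of this candidate minus that of $(m,\mathbf T,K)$ is
$$
\begin{aligned}
&\langle\mathbf c(m)+\mathbf s_a,\boldsymbol\Delta\rangle+\sqrt{\Omega_1}\,\langle\sqrt{\Omega_1}\mathbf b+\mathbf s_b,\ \mathbf b'-\mathbf b\rangle\\
&\qquad\le-Q+\big\langle\mathbf s,(\boldsymbol\Delta,\sqrt{\Omega_1}\mathbf b')\big\rangle+\eta\big(\Omega_1+\sqrt{\Omega_1\Lambda}\big)\\
&\qquad\le-Q+\sqrt{\Lambda Q}+\eta\big(\Omega_1+\sqrt{\Omega_1\Lambda}\big).
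\end{aligned}
$$
This is negative by the choice of $\eta$, because $Q-\sqrt{\Lambda Q}$ is increasing for $Q\ge\Lambda$. Hence the decoder outputs $m$. ∎

### B. Upper Bound

Let $R>0$ be achievable. By (7) with $L=1$ and by (2),
$$
\Lambda\le\Omega_1+\frac{\Omega}{2^{2R+1}-1}.
$$
For $N>0$, this rearranges to $2^{2R}\le(\Omega+N)/(2N)$. ∎

### C. Proof of Corollary 5

The assumptions imply $\Omega>\Lambda\ge4N$, so part 1 gives $\mathbb C_{\max}\ge\frac12\log\frac\Omega\Lambda$. For the converse, write $P=\alpha\Omega$, so that
$$
2^{2\mathsf G(\infty)}=\max\Big\{1+\frac\Omega{\sigma^2},\ \max_{0\le P\le\Omega}\frac{P(\sigma^2+\Omega-P)}{\Lambda\sigma^2}\Big\}.
$$
Since $\sigma^2\ge\Omega$, the inner maximum is attained at $P=\Omega$ and equals $\Omega/\Lambda$. By assumption, this is at least $1+\Omega/\sigma^2$. Now apply Theorem 2. ∎

## Appendix F: Proof of Theorem 6

### A. Achievability Proof

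Let $\sigma^2>0$, fix $\alpha\in[0,1]$, and put $C_\alpha=\frac12\log(1+\frac{(1-\alpha)\Omega}{\sigma^2})$. If $\alpha\Omega\le\Lambda$, the required rate is $\min\{C_1,C_\alpha\}$, which the relay achieves by decoding and forwarding. Otherwise, choose $P\in(\Lambda,\alpha\Omega)$ and $0<\delta<\min\{1,C_1/2\}$ with $\delta\sigma^2\le\alpha\Omega-P$. Split the message into $(m_1,m_2)$, with rates
$$
0<R_1<\tfrac12\log\frac P\Lambda,\qquad R_2=\min\{C_1-2\delta,\ (1-\delta)^2C_\alpha\}.
$$

*Encoding:* Let $\mathbf f'(m_1)$ be the vectors of Lemma 9 in dimension $n$, with $\sin^2\theta=\Lambda/P$, multiplied by $\sqrt{nP}$. To the relay, the sender first transmits the word $\mathbf h(m_1)$ of Lemma 3. It uses the remaining $n-\nu\ge(1-\delta)n$ symbols to send $m_2$ by a Gaussian channel code of power $(1-\alpha)\Omega$. The total energy is at most $n\Omega$.

*Relay Encoding:* The relay forwards the tag $\mathbf T$ and its estimate of $m_2$. For large $n$, this pair takes at most $2^{nC_1}$ values.

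*Decoding:* The decoder adopts the relay's estimate of $m_2$. It then looks for a unique $m_1$ such that $\|\mathbf y-\mathbf f'(m_1)\|^2\le n\Lambda$ and $\mathbf T\in\mathcal T(m_1)$.

*Analysis of Probability of Error:* Given the message and the state, the distance condition defines a deterministic list of at most $L_0$ indices, which contains the correct one. The maximal error is thus at most $L_0\lambda_n$ plus that of the Gaussian channel code, and it tends to zero. Letting $\delta\to0$ and then $P\to\alpha\Omega$ shows that all rates below $\mathsf G(C_1)$ are achievable. ∎

### B. Converse Proof

For $\sigma^2>0$, the converse was proved in Appendix C-B.

For $\sigma^2=0$, the system is deterministic, so a code with maximal error below 1 makes no errors. Let $R>C_1$ be achievable. At least $2^{n(R-C_1)}$ messages produce the same relay index. No two of their words $\mathbf f'(m)$ can lie in one ball of radius $\sqrt{n\Lambda}$, since the jammer could move both to its center. Lemma 7 with $L=1$ then gives $\Lambda\le\frac12\,2^{-2(R-C_1)}\,\Omega$, which proves part 2. ∎
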